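# A Sharp Worst-Case Convergence Threshold for Reptile with Network Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reptile with magnitude pruning has been proposed as a solver for sparsity-constrained meta-learning, without a convergence guarantee. We determine, up to constants, how small its update can efficiently be made in the worst case. Let the task losses be nonnegative, $G$-Lipschitz and $H$-smooth. Let the inner loop take $T\ge2$ full gradient steps of size $\eta$, let pruning follow every outer step, and put $\lambda=\min\{1,\eta TH\}$. The normalized update falls to $O(\lambda^2G)$ at a dimension-free rate. Reaching a small constant times $\lambda^2G$ requires $e^{\Omega(k)}$ gradient queries for every randomized algorithm. This holds for two nonconvex tasks whenever the $k$ retained weights form a constant fraction of the network. It also holds for one loss pruned after every $T$ steps, if the network has $\Omega(k/\lambda^2)$ weights. The reason is that the update can exactly reproduce a general smooth vector field of size $\Theta(\lambda^2G)$. Finally, for suitable layer-wise budgets, pruning can remove all fixed points, or make them exponentially hard to find, even on strongly convex tasks.

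## 1 Introduction

Optimization-based meta-learning looks for an initialization from which a few gradient steps solve a new task. MAML [1] differentiates through these steps. Reptile [2] avoids doing so: it runs the steps on several tasks and moves the initialization toward the average endpoint.

Tian, Liu, Yuan and Liu [3] proposed to fight meta-overfitting by constraining the initialization to be sparse. They proved a uniform generalization bound for $k$-sparse initializations. To train one, they combined Reptile with the Dense-Sparse-Dense (DSD) [4] and Iterative Hard Thresholding (IHT) [5] pruning schedules.

**Challenge and motivation.** The bound in [3] says that a sparse initialization with small training loss generalizes. It does not say that the algorithm finds one, or that the algorithm ever settles. Each ingredient has a convergence proof in a special case. Hard thresholding after every small gradient step is a descent method, and Reptile on smooth strongly convex tasks is a contraction. In practice, however, the losses are nonconvex and several gradient steps separate two consecutive averaging or pruning operations. One might hope that the method then descends some implicit objective, or that a better outer optimizer would make it converge.

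**Our contribution.** We show that in the worst case these hopes hold down to an explicit accuracy and fail below it. The first three results concern nonnegative $G$-Lipschitz $H$-smooth losses, $T\ge2$ inner steps of size $\eta$, and $\lambda=\min\{1,\eta TH\}$.

- *Convergence above the threshold.* Reptile with pruning after every outer step reaches accuracy $32\lambda^2G$ at a dimension-free rate (Theorem 1).
- *Arbitrary dynamics at the threshold.* Up to scaling, every smooth vector field on a ball in $\mathbb R^d$ is exactly the update of Reptile on two tasks with $2d+6$ weights. It is also exactly the update of periodic pruning on one loss. The construction works at size $\Theta(\lambda^2G)$, with constants independent of $d$ and $T$ (Theorem 2). In particular, the meta-training loss can grow linearly forever at every step size, and we find the worst-case rate (Corollary 1).
- *Hardness below the threshold.* Every randomized algorithm needs $e^{\Omega(k)}$ queries to reach accuracy $c\lambda^2G$, although an exact fixed point lies near the starting point. This holds for two tasks at any constant density, and for one task with $\Omega(k/\lambda^2)$ weights (Theorem 3).
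- *Strongly convex tasks.* For suitable layer-wise budgets, pruning can destroy all approximate fixed points, or make finding one exponentially hard (Theorem 4). Both phenomena need pruning and multi-step adaptation together.

The hard losses are purpose-built. We make no claim about how often standard architectures behave in this way.

## 2 Related Work

**Optimization-based meta-learning.** Fallah et al. [6] proved dimension-free convergence of MAML under a Lipschitz Hessian. They also showed that its first-order variant stalls at an error floor, measured by the gradient of the MAML objective. Such a floor leaves open whether a first-order method converges to fixed points of its own.

With full participation, Reptile is federated averaging [7]. On quadratic losses it is gradient descent on a surrogate [8]. The closest earlier work is that of Charles and Rush [9], who showed that the update need not be a gradient field and can have closed orbits. We show that general vector fields occur, find their largest possible size, and derive lower bounds for all algorithms.

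Proximal inner loops do have an exact objective, the Moreau envelope [10]. Mishchenko et al. [11] viewed first-order MAML as an inexact gradient method on that envelope. Our Theorem 1 adapts their idea, and our main contribution is Theorems 2–4.

**Network pruning.** Hard thresholding after each gradient step is well understood, as regards both stationarity [12, 13] and recovery under restricted strong convexity [14, 15]. DSD [4], IHT training [5] and AC/DC [16] run many dense steps between prunings. Our one-task results show that two dense steps already change the worst case from polynomial to exponential.

**Lower bounds for fixed points.** Exponential query bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [17], with randomized and Euclidean versions in [18, 19]. Daskalakis et al. [20] used such bounds to separate min-max optimization from minimization. Lemma 2 is a smooth version of this path construction, with random vectors hidden as in [21]. Lemma 3 is a standard fact about erasure-robust frames [22]. The mechanism of Lemma 1 is analogous to a geometric phase [23].

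## 3 Method

### 3.1 Problem Setup

Let $f_1,\dots,f_M:\mathbb R^p\to\mathbb R$ be the task losses. We write $\mathcal F(G,H)$ for the nonnegative functions that are $G$-Lipschitz and have an $H$-Lipschitz gradient. The inner loop on task $i$ is
$$\theta_{i,0}=\theta,\qquad \theta_{i,t+1}=\theta_{i,t}-\eta\nabla f_i(\theta_{i,t}),\qquad 0\le t<T .$$
Put $\tau=\eta T$ and $\lambda=\min\{1,\tau H\}$. The meta-training loss and the Reptile direction are
$$\mathcal R(\theta)=\frac1M\sum_i f_i(\theta_{i,T}),\qquad F(\theta)=\frac1{M\tau}\sum_i(\theta-\theta_{i,T})=\frac1{MT}\sum_i\sum_{t<T}\nabla f_i(\theta_{i,t}).$$

As in [3], the weights are divided into layers with budgets $k_l$, and $k=\sum_lk_l$. Let $\mathcal K$ be the set of vectors with at most $k_l$ nonzero entries in each layer $l$. The pruning map $\Pi$ keeps the $k_l$ entries of largest magnitude in each layer, with a fixed rule for ties. It returns a nearest point of $\mathcal K$. For an outer learning rate $\beta\in(0,1]$, we study the update
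$$\theta^+=\Pi\big(\theta-\beta\tau F(\theta)\big),\tag{1}$$
with iterates $\theta^{(0)},\theta^{(1)},\dots$. For $k=p$ this is Reptile. For $M=1$ and $\beta=1$ it is gradient descent with pruning after every $T$ steps.

The *residual* is $r(\theta)=\|\theta^+-\theta\|/(\beta\tau)$. A point $\theta\in\mathcal K$ is *$\varepsilon$-stationary* if $r(\theta)\le\varepsilon$. If $S$ is the set of $k$ coordinates kept in (1), then
$$r(\theta)^2=\|F(\theta)_S\|^2+\|\theta_{S^c}\|^2/(\beta\tau)^2.\tag{2}$$
A *query* names any point of $\mathbb R^p$, sparse or not, and returns the values and gradients of all tasks there.

**Notation.** Norms are Euclidean norms or the corresponding operator norms. $\|u\|_{C^2}$ is the largest of the suprema of $\|u\|$, $\|Du\|$ and $\|D^2u\|$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise. We write $\nu(x)=\sqrt{1+\|x\|^2}$.

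### 3.2 Convergence Above the Threshold

**Theorem 1.** *Let the tasks lie in $\mathcal F(G,H)$, and let $\theta^{(0)}\in\mathcal K$ satisfy $\frac1M\sum_if_i(\theta^{(0)})\le B$.*

*(a) For every $\varepsilon\ge32\lambda^2G$, some iterate with index at most $6B/(\beta\tau\varepsilon^2)$ is $\varepsilon$-stationary. If $T=1$ and $\eta H\le1/4$, this holds for every $\varepsilon>0$.*

*(b) For every $j$, $\ \mathcal R(\theta^{(j)})\le B+\tau G^2+Cj\beta\tau\lambda^4G^2$.*

The proof shows that, for $\tau H\le1/4$, $F$ is within $\frac23\lambda^2G$ of the gradient of an average of Moreau envelopes.

### 3.3 Arbitrary Dynamics at the Threshold

The error term in Theorem 1 can be made to follow a vector field of our choice. Call $V:\mathbb R^d\to\mathbb R^d$ *admissible* if $\|V\|_{C^2}\le1$ and, for some constant $\alpha$, $V(x)=\alpha x/\nu(x)$ whenever $\|x\|\ge2$. Every smooth field on the closed unit ball has a multiple that extends to an admissible field.

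**Theorem 2.** *Let $T\ge2$ and $\ell=\tau G/10$. There is $\delta\in[c\lambda^2,\lambda^2]$ with the following property. Let $V$ be admissible on $\mathbb R^d$, let $R>0$, and consider one layer with $p\ge2d+6$ weights. Suppose that either*

*(a) $M=2$ and $d\le k\le p$, or*

*(b) $M=1$ and $k=d$.*

*Then there are tasks in $\mathcal F(G,H)$ and a point $o\in\mathbb R^d$ such that, for all $\|x\|\le R$,*
$$(o+\ell x,\,0)^+=\big(o+\ell(x-\beta\delta V(x)),\,0\big).$$

In the construction, gradient descent moves the subspace of retained weights perpendicularly to itself at every step. The subspace bends into the other coordinates as it moves, and its points end up displaced along the original subspace by $-\delta V$. Averaging or pruning then erases the excursion and keeps the displacement.

As a consequence, Theorem 1(b) gives the correct worst-case growth rate.

**Corollary 1.** *Let $T\ge2$, and consider one layer with $p=7$ weights. Suppose that $M=1$ and $k=1$, or that $M=2$ and $k\ge1$. There are tasks in $\mathcal F(G,H)$ and $\theta^{(0)}\in\mathcal K$ such that, for every $j$,*
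$$\mathcal R(\theta^{(j)})\ge cj\beta\tau\lambda^4G^2-\tau G^2 .$$

### 3.4 Hardness Below the Threshold

Our main result shows that no algorithm improves on the accuracy of Theorem 1(a) by more than a constant factor at subexponential cost.

**Theorem 3.** *Let $T\ge2$ and $\eta,G,H>0$. Consider either of two settings.*

*(a) $M=2$, $\beta\in(0,1]$, and the layer budgets satisfy $k\ge\varsigma p$ for some $\varsigma\in(0,1]$. Here the constants may depend on $\varsigma$.*

*(b) $M=1$, $\beta=1$, and there is one layer with $p\ge Ck/\lambda^2$ weights.*

*If $k\ge C$, there are a point $\theta^{(0)}\in\mathcal K$ and a distribution over instances with tasks in $\mathcal F(G,H)$ such that:*

- *every instance has average loss at most $CG^2(\tau+1/H)$ at $\theta^{(0)}$;*
- *every instance has an exact fixed point of (1) within distance $C\tau G$ of $\theta^{(0)}$;*
- *every randomized algorithm making at most $e^{ck}$ queries outputs a $c\lambda^2G$-stationary point with probability at most $e^{-ck}$.*

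**Remark 1.** The threshold is small only when the inner loop achieves little. A nonnegative $H$-smooth loss satisfies $\|\nabla f\|^2\le2Hf$, which gives $f(\theta_T)\ge(1-3\tau H)f(\theta_0)$. Halving a task loss therefore requires $\tau H\ge1/6$. In that regime, Theorem 3 says that even a constant fraction of the trivial bound $r\le2G$ is exponentially hard to attain.

### 3.5 Strongly Convex Tasks

For strongly convex tasks with $\eta\le1/H$, dense Reptile is a contraction. With pruning, $T=1$ and $\eta H\le1/4$, the descent argument of Theorem 1 applies. The combination of pruning with $T\ge2$ has neither guarantee.

**Theorem 4.** *Fix $T\ge2$, $\beta\in(0,1]$ and $\eta\le1/H$. There are integers $n,M$ and numbers $\mu_0,\varepsilon_0>0$, depending only on $T,\beta,\eta,H$, with the following property. For any $p'\ge2k'\ge2$, consider three layers with sizes $(n,2,p')$ and budgets $(n-1,2,k')$.*

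*(a) There are $M$ tasks, each $\mu_0$-strongly convex and $H$-smooth, for which no point of $\mathcal K$ is $\varepsilon_0$-stationary.*

*(b) There is a distribution over $M$-tuples of $\mu_0$-strongly convex $H$-smooth tasks, each tuple having an exact fixed point of (1), on which every randomized algorithm making $Q$ queries outputs an $\varepsilon_0$-stationary point with probability at most $(Q+1)(k'/p')^{ck'}$.*

Thus the quantity $k\log(p/k)$, which governs the number of tasks in the bound of [3], reappears as the exponent of the number of queries.

## 4 Algorithm: Consequences for Pruning and Retraining Schedules

The algorithm of [3] alternates pruning, fine-tuning of the subnetwork, and dense retraining. We take fine-tuning to mask the outer update, in keeping with the formulation in [3], which constrains only the initialization. Theorem 1 is proved for update (1) only. The negative results carry over to longer schedules as follows.

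**Reptile with several inner steps.** On the two-task instances of Theorem 2 and Corollary 1, the Reptile direction is supported on the nonzero weights of the iterate, and there are at most $k$ of them. Pruning and masking never act, so all schedules produce the same iterates.

The proof of Theorem 3(a) also shows more than is stated. It is equally hard to find any $\theta\in\mathbb R^p$ and any mask $S$ with $|S|\ge\varsigma p$ and $\|F(\theta)_S\|\le c\lambda^2G$. So in the worst case none of the three phases can be run to that accuracy in subexponential time, whatever outer optimizer is used.

**Reptile with one inner step.** This is gradient descent on the average loss. A retraining phase of $T\ge2$ steps followed by pruning is then update (1) with $M=1$ and $\beta=1$. On the instance of Theorem 2(b), the loss is constant on the subspace of retained weights. A fine-tuning phase of any length therefore leaves the iterate in place, and DSD rounds still follow the prescribed field.

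## 5 Conclusion

For Lipschitz smooth losses and at least two inner steps, Reptile with pruning after each outer step is a descent method up to an error of order $\lambda^2G$. At that order it can follow a general vector field, and in the settings of Theorem 3 no algorithm can efficiently drive its update further down. With layer-wise pruning, even strong convexity does not guarantee a fixed point. A general guarantee below this threshold must use more structure in the losses or change the inner loop, for example to a proximal step [10]. It remains open which properties of practical networks exclude the behavior constructed here.

## A Proofs of Results

### A.1 Proof of Theorem 1

Put $\gamma=\beta\tau$, and let $\theta\in\mathcal K$. Since $\Pi$ returns a nearest point, $\|\theta^+-\theta+\gamma F\|\le\gamma\|F\|$. Hence
$$r(\theta)\le2G,\qquad\langle F(\theta),\theta^+-\theta\rangle\le-\gamma r(\theta)^2/2.\tag{3}$$

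Suppose first that $\tau H>1/4$. Then $32\lambda^2G>2G$, so (a) is immediate. The average loss grows by at most $2\gamma G^2\le512\gamma\lambda^4G^2$ per update, and $\mathcal R$ exceeds it by at most $\tau G^2$. This gives (b).

Now let $\tau H\le1/4$. For a task $f$ and $0<h\le\tau$, define
$$m_h(\theta)=\min_u\Big\{f(u)+\frac{\|u-\theta\|^2}{2h}\Big\},\qquad m_0=f.$$
The minimizer is unique and solves $u=\theta-h\nabla f(u)$. Thus $\nabla m_h(\theta)=\nabla f(u)$, and $\nabla m_h$ is $\frac43H$-Lipschitz. Also $\max\{0,f-hG^2/2\}\le m_h\le f$.

Take $h=t\eta$. For $j\le t$ we have $\|\theta_j-u\|\le2hG$. Therefore
$$\|\theta_t-u\|=\eta\Big\|\sum_{j<t}\big(\nabla f(\theta_j)-\nabla f(u)\big)\Big\|\le2h^2HG,$$
and $\|\nabla f(\theta_t)-\nabla m_h(\theta)\|\le2h^2H^2G$.

Let $\Psi$ be the average of $m_{t\eta}$ over all tasks and all $t<T$. Then $\|F-\nabla\Psi\|\le\Delta$, where $\Delta=\frac23\lambda^2G$ in general and $\Delta=0$ for $T=1$. By (3), smoothness of $\Psi$ and $\gamma H\le1/4$,
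$$\Psi(\theta^+)\le\Psi(\theta)-\gamma\big(r(\theta)^2/3-\Delta\,r(\theta)\big).$$
If $r(\theta)>\varepsilon\ge6\Delta$, then $\Psi$ decreases by more than $\gamma\varepsilon^2/6$. Since $\Psi\ge0$ and $\Psi(\theta^{(0)})\le B$, this proves (a). In every case $\Psi$ increases by at most $\frac34\gamma\Delta^2$. Since $\mathcal R\le\frac1M\sum_if_i\le\Psi+\tau G^2/2$, this proves (b). ∎

### A.2 Proof of Theorem 2

We first normalize. Gradient descent with step $\eta$ on $(\ell^2/\tau)f(\theta/\ell)$ is $\ell$ times gradient descent with step $1/T$ on $f$. If $f$ is nonnegative, $10$-Lipschitz and $\lambda$-smooth, the rescaled function lies in $\mathcal F(G,H)$. The rescaling multiplies $F$ and $r$ by $G/10$, and losses by $\tau G^2/100$. In Sections A.2–A.4 we therefore take $\tau=\ell=1$, $\eta=1/T$ and $G=10$.

Fix a sufficiently small absolute constant $c_1$, and put $\mu=c_1\lambda$. Constants inside $O(\cdot)$ are absolute and do not depend on $c_1$. Define the Huber function on $\mathbb R^m$ by
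$$\mathrm{hub}(0)=0,\qquad\nabla\mathrm{hub}(w)=\min\{\mu,4/\|w\|\}\,w.$$
It is convex and $\mu$-smooth, and it equals $\mu\|w\|^2/2$ for $\|w\|\le4/\mu$. For a unit vector $e\in\mathbb R^m$, let
$$f_0(w)=\mathrm{hub}(w)-\langle e,w\rangle+1+\frac1{2\mu}\ \ge1 .$$

**Lemma 1.** *Let $T\ge2$. There is $\delta\in[c\lambda^2,\lambda^2]$ such that the following holds for every admissible $V$ on $\mathbb R^d$, every $m\ge d+6$ and every unit $e\in\mathbb R^m$. There is $h:\mathbb R^d\times\mathbb R^m\to\mathbb R$ with $\|h\|_{C^2}\le c_1\mu$ such that:*

*(i) $h(x,0)=0$ for all $x$;*

*(ii) the inner loop on $f(x,w)=f_0(w)+h(x,w)$, started at $(x,0)$, keeps its first block within distance $\delta$ of $x$ and ends at $(x-\delta V(x),w)$ with $\|w\|\le2$;*

*(iii) near $(x,w)$, $h$ is determined by $\alpha$ and the restriction of $V$ to the ball of radius $1/10$ around $x$.*

Note that $f$ is nonnegative, $6$-Lipschitz and $2\mu$-smooth.

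*Proof.* **Step 1: auxiliary fields.** The field $V_0=V-\alpha x/\nu$ vanishes for $\|x\|\ge2$. Define $\phi,\psi:\mathbb R^d\to\mathbb R^{d+4}$ by
$$\phi=\Big(\frac x\nu,\ \frac1\nu,\ \cos\nu,\ \sin\nu,\ 0\Big),\qquad\psi=\big(\nu V_0,\ -\nu\langle x,V_0\rangle,\ -\alpha\sin\nu,\ \alpha\cos\nu,\ \psi_*\big).$$
The preceding entries of $\psi$ have squared norm at most $101$, and we choose $\psi_*>0$ so that $\|\psi\|=11$. Put also $\bar V=(V,\sqrt{4-\|V\|^2})\in\mathbb R^{d+1}$.

These three maps have $C^2$ norm $O(1)$ and constant length, and $\langle\phi,\psi\rangle=0$. Direct differentiation gives
$$\langle\psi,d\phi\rangle=\langle V_0,dx\rangle+\alpha\,d\nu=\langle V,dx\rangle,\qquad\langle\phi,d\psi\rangle=-\langle V,dx\rangle.\tag{4}$$

**Step 2: the trajectories.** Rotate $\mathbb R^m$ so that $e$ is its last coordinate vector. For $|u|\le4$, let
$$q(u)=\frac{u(u^2-\eta^2)}3,\qquad s(u)=\frac{1-(1-\eta\mu)^{u/\eta}}\mu .$$
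Then $q(u+\eta)-q(u)=\eta u(u+\eta)$ and $s(u+\eta)-s(u)=\eta(1-\mu s(u))$. Also $0.9\le s'\le1.1$ and $s''=O(1)$.

For a small amplitude $\omega>0$, define the following point of $\mathbb R^{d+1}\times\mathbb R^{d+4}\times\mathbb R$, padded with zeros before the last coordinate if $m>d+6$:
$$\Theta(x,u)=\Big((x,0)-\omega^2q(u)\bar V(x),\ \ \omega\big(u\phi(x)+u^2\psi(x)\big),\ \ s(u)\Big).$$
We want gradient descent to send $\Theta(x,u)$ to $\Theta(x,u+\eta)$. The required gradient is
$$g(x,u)=\frac{\Theta(x,u)-\Theta(x,u+\eta)}\eta=\Big(\omega^2u(u+\eta)\bar V,\ \ -\omega\big(\phi+(2u+\eta)\psi\big),\ \ \mu s(u)-1\Big).$$
By (4) and the constant lengths,
$$\langle g,d_x\Theta\rangle=\omega^2\big[u(u+\eta)+u^2-(2u+\eta)u\big]\langle V,dx\rangle=0 .$$
Moreover,
$$\langle g,\partial_u\Theta\rangle=-4\omega^4u(u+\eta)q'(u)-\omega^2\big(2+242u(2u+\eta)\big)+(\mu s-1)s'$$
does not depend on $x$. Let $E(u)$ be its primitive with $E(0)=f_0(0)$. Then $\langle g,d\Theta\rangle=dE$.

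**Step 3: the loss.** Regard $f_0$ as a function on $\mathbb R^{d+m}$, and put
$$\hat f=E-f_0\circ\Theta,\qquad\hat g=g-\nabla f_0\circ\Theta .$$
Then $d\hat f=\langle\hat g,d\Theta\rangle$. The points $\Theta(x,u)$ lie in the region where $f_0$ is quadratic. The terms involving $s$ cancel in both $\hat f$ and $\hat g$, so both have $C^2$ norm $O(\omega)$.

For $\theta=(x',w)$ with $\|w\|\le3$, let $u(\theta)$ and $x(\theta)$ solve
$$s(u)=\langle e,w\rangle,\qquad x-\omega^2q(u)V(x)=x'.$$
The second equation is a small contraction perturbation of the identity. Hence the solution is unique, $\|x(\theta)-x'\|=O(\omega^2)$, and its first two derivatives are $O(1)$.

Let $\chi$ be a fixed smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
$$h(\theta)=\chi(\|w\|)\Big[\hat f(x,u)+\big\langle\hat g(x,u),\,\theta-\Theta(x,u)\big\rangle\Big],\qquad(x,u)=(x(\theta),u(\theta)),$$
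with $h=0$ for $\|w\|>3$. The vector $\theta-\Theta(x,u)$ has zero first block, so it has $C^2$ norm $O(1)$ on $\{\|w\|\le3\}$. Thus $\|h\|_{C^2}\le C_0\omega$ for an absolute constant $C_0\ge1$. Set $\omega=c_1\mu/C_0$.

At $\theta=\Theta(x,u)$ with $0\le u\le1$, we have $\|w\|<2$ and
$$dh=d\hat f+\langle\hat g,d\theta-d\Theta\rangle=\langle\hat g,d\theta\rangle.$$
So $\nabla f(\Theta(x,u))=g(x,u)$, and the inner loop from $(x,0)=\Theta(x,0)$ visits the points $\Theta(x,t\eta)$. Since $0\le q(t\eta)\le q(1)$, property (ii) holds with
$$\delta=\omega^2q(1)=\omega^2(1-T^{-2})/3\ \ge\ \omega^2/4 .$$
Properties (i) and (iii) follow from the formula for $h$. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $m=p-d$, and translate the first block by $o=(R+4)\mathbf 1$.

For (a), use the tasks $f_\pm(x,w)=f(x,\pm w)$. Their inner loops from $(x,0)$ end at $(x-\delta V(x),\pm w)$. Hence $F(x,0)=(\delta V(x),0)$, and pruning does nothing.

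For (b), use $f$. After the outer step, the first $d$ weights are at least $3$ and all others are at most $2$ in magnitude. Pruning therefore erases exactly the second block. ∎

### A.3 Proof of Corollary 1

Take $d=1$ and the admissible field $V(x)=-x/\nu(x)$. Add $\xi\nu(x)$, with $\xi=\delta/10$, to the function $f$ of Lemma 1. The sum is still nonnegative, $10$-Lipschitz and $\lambda$-smooth. Use it as the only task, or form the pair $f_\pm$ from it. Let the first weight be $x+3$, and start from $x=1$, $w=0$.

The distance between the perturbed and unperturbed inner trajectories satisfies $D_{t+1}\le(1+\eta)D_t+\eta\xi$, so $D_T\le2\xi$. For $x\ge1$, an outer step therefore increases $x$ by at least $\beta(\delta/\sqrt2-2\xi)\ge\beta\delta/2$. The second block is erased by pruning or by averaging, as in Theorem 2.

After $j$ updates, every task loss is at least $\xi j\beta\delta/2=j\beta\delta^2/20$. Adaptation lowers it by at most $\tau G^2$. Rescaling proves the claim. ∎

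### A.4 Proof of Theorem 3

We need two more lemmas.

**Lemma 2.** *There is an absolute constant $c_2>0$ such that, for every $d\ge1/c_2$, some distribution over admissible fields on $\mathbb R^d$ has the following properties. All its fields have the same $\alpha>0$, and each has a zero with $\|x\|<2$. Suppose an algorithm adaptively picks at most $e^{c_2d}$ points and sees $V$ on the ball of radius $1/10$ around each. Then it picks a point with $\|V(x)\|<c_2$ with probability at most $e^{-c_2d}$.*

*Proof.* **A random curve.** Split $\mathbb R^d$ into ten orthogonal blocks of dimension at least $\lfloor d/10\rfloor$. For $i=0,\dots,n$, draw $z_i$ independently and uniformly from the unit sphere of block $i\bmod10$. Any ten consecutive vectors are orthonormal. Assume for now that
$$|\langle z_i,z_j\rangle|\le1/10\quad\text{for all }i\ne j.\tag{5}$$

Let $b(\sigma)=\exp(-1/(9/4-\sigma^2))$ for $|\sigma|<3/2$, and $b=0$ elsewhere. Fix a smooth $\varrho:[-1.4,\infty)\to[-1,1]$ with $\varrho(-1)=0$, $\varrho'>0$ on $[-1.4,0)$, and $\varrho=1$ on $[0,\infty)$. For $\sigma\in[-1.4,n-1]$, define
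$$\Gamma(\sigma)=\varrho(\sigma)\,\frac{\sum_ib(\sigma-i)z_i}{\|\sum_ib(\sigma-i)z_i\|}.$$
At most three terms are nonzero at any $\sigma$. For $\sigma\le-1/2$, the curve is the segment $\varrho(\sigma)z_0$ through the origin.

For $\sigma>-1/2$, at least two consecutive coefficients are positive. Their ratio has nonzero derivative, because $(\log b)''<0$. Together with the monotonicity of $\varrho$, this shows that $\Gamma$ is regular and is injective on every parameter interval of length $5$. Parameters at least $3$ apart use disjoint sets of vectors, so by (5) their images are at least $0.7$ apart.

Up to isometry, the curve is made of finitely many types of overlapping pieces, each lying in the span of ten consecutive vectors. The tubular neighborhood theorem therefore gives an absolute $\rho\in(0,1/100]$ such that
$$x=\Gamma(\sigma)+v,\qquad v\perp\Gamma'(\sigma),\quad\|v\|\le5\rho,$$
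defines smooth coordinates on a tube. Locally, $\sigma(x)$ depends only on the projection of $x$ onto ten of the vectors. So the first two derivatives of $\sigma(x)$ and $v(x)$ have absolute bounds.

**The field.** Let $\mathbf t=\Gamma'/\|\Gamma'\|$. Fix three smooth profiles:

- $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.
- $A:[0,\infty)\to[-1,1]$ equals $1$ on $[0,1]$ and $-1$ on $[2,3]$, is nonpositive on $[3,4]$, and vanishes on $[4,\infty)$.
- $\zeta:\mathbb R\to[0,1]$ equals $1$ on $[-1.2,n-3]$ and $0$ outside $(-1.3,n-2)$, with transitions of fixed shape.

Put $W(x)=x$ outside the tube. Inside the tube, put
$$W(x)=x-\zeta(\sigma)\big[\chi(\|v\|/\rho)\,\Gamma(\sigma)+A(\|v\|/\rho)\,\mathbf t(\sigma)\big]=v+(1-\zeta\chi)\Gamma-\zeta A\,\mathbf t .$$
We check that $W\ne0$ on the part of the tube with $\sigma\le n-3$.

If $\sigma\le-1/2$, the component of $W$ normal to $z_0$ is $v$. At $v=0$ we have $W=((1-\zeta)\varrho-\zeta)z_0$. This is nonzero, because $\varrho<0$ wherever $\zeta<1$.

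If $-1/2\le\sigma\le n-3$, then $\zeta=1$ and $\langle\Gamma,\mathbf t\rangle\ge0$. There are three cases.

- For $\|v\|\le2\rho$, we have $W=v-A\mathbf t$. The two terms are orthogonal and do not vanish together.
- For $2\rho\le\|v\|\le3\rho$, we have $\langle W,\mathbf t\rangle\ge1$.
- For $\|v\|\ge3\rho$, we have $\langle W,x\rangle\ge\|x\|^2>0$, since the origin is the tube point with $\sigma=-1$ and $v=0$.

On each type of piece, $\|W\|$ is a continuous function of ten coordinates and the norm of the remaining component. By compactness it has an absolute positive lower bound on this part of the tube. It also has one outside the tube, since the tube contains a ball of absolute radius around the origin.

Set $V=\alpha W/\nu$ for a small absolute $\alpha>0$. This field is admissible. It satisfies $\|V\|\ge c_2$, except possibly at tube points with $\sigma>n-3$. Since $W(x)=x$ for $\|x\|\ge1.1$, Brouwer's theorem gives a zero with $\|x\|<2$. If (5) fails, set $V=\alpha x/\nu$ instead.

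**Queries.** Let $V^{(j)}$ be the field built in this way from $z_0,\dots,z_j$. Under (5), $V$ and $V^{(j)}$ differ only at tube points with $\sigma\ge j-3$. Such a point has norm at most $1.05$ and has inner product at least $1/\sqrt3-0.05$ with some $z_i$, $i\ge j-4$. So the two fields agree on the ball of radius $1/10$ around $x$, unless
$$\|x\|\le2\quad\text{and}\quad\langle x,z_i\rangle\ge0.4\ \text{ for some }i\ge j-4.\tag{6}$$

Let $Q=\lfloor e^{c_2d}\rfloor$ and $n=5Q+10$. Run the algorithm, answering its $q$-th query with $V^{(5q+10)}$. That query depends only on the algorithm's coins and on $z_0,\dots,z_{5q+5}$. It is therefore independent of all $z_i$ that occur in (6) for $j=5q+10$.

By concentration on the sphere, the probability that (5) fails or that some query satisfies (6) is at most $2(n^2+Qn)e^{-cd}$. This is at most $e^{-c_2d}$ for small $c_2$. Outside this event, the run coincides with the run against $V$, and no query is a tube point with $\sigma\ge n-3$. ∎

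**Lemma 3.** *For every $\varsigma\in(0,1]$ there is $c_3>0$ such that, whenever $1\le D\le c_3p$, some $P\in\mathbb R^{D\times p}$ with $PP^\top=I$ satisfies $\|(P^\top v)_S\|\ge c_3\|v\|$ for all $v$ and all $|S|\ge\varsigma p$.*

*Proof.* Let $Z\in\mathbb R^{p\times D}$ be standard Gaussian, and fix a unit vector $v$. The probability that at least $\varsigma p/2$ entries of $Zv$ lie in $[-a,a]$ is at most $2^pa^{\varsigma p/2}$. This is at most $e^{-p}$ for small $a=a(\varsigma)$. Otherwise $\|(Zv)_S\|\ge a'\sqrt p$ for all $|S|\ge\varsigma p$, where $a'=a\sqrt{\varsigma/2}$.

Take a union bound over an $(a'/6)$-net of the sphere, which has size at most $e^{p/2}$ for small $c_3$. Also $\|Z\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$. So with positive probability,
$$\|(Zv)_S\|\ge a'\sqrt p/2\ge(a'/6)\|Zv\|$$
for all unit $v$ and all such $S$. Let the rows of $P$ be an orthonormal basis of the range of $Z$. ∎

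*Proof of Theorem 3.* Draw $V$ from Lemma 2, and let $f$ be given by Lemma 1. By Lemma 1(iii), each query to the tasks below can be answered with one query of the kind in Lemma 2. We count the output as a final query. It then suffices to check the starting point, exhibit a fixed point, and show that a residual of at most $c\lambda^2$ forces $\|V(x)\|<c_2$.

All tasks below are $2\mu$-smooth. Hence their Reptile directions are $3\mu$-Lipschitz.

**Setting (a).** Take $m=d+6$, and let $\bar F$ be the Reptile direction of the pair $f_\pm(x,w)=f(x,\pm w)$. Then $\bar F(x,0)=(\delta V(x),0)$. We claim that its second block satisfies
$$\|\bar F_w(x,w)\|\ge\tfrac12\min\{1,\mu\|w\|\}.\tag{7}$$
The linear terms $\mp e$ cancel in the average over the two tasks. So $\bar F_w=\nabla\mathrm{hub}(w)+O(\mu)$, which proves (7) for $\|w\|\ge1/\mu$.

For $\|w\|\le1/\mu$, the inner trajectories stay where $\mathrm{hub}$ is quadratic. The trajectories from $(x,w)$ and $(x,0)$ differ at every step by $(0,w)+O(\mu\|w\|)$. Therefore
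$$\bar F_w(x,w)=\mu w+O\big((\mu^2+c_1\mu)\|w\|\big),$$
which proves (7) in this case too.

Combining (7) with $\|\bar F(x,w)\|\ge\delta\|V(x)\|-3\mu\|w\|$ gives
$$\|\bar F(x,w)\|\ge\delta\|V(x)\|/7\qquad\text{for all }(x,w).$$

Choose $d=\Theta(p)$ with $2d+6\le c_3p$, take $P$ from Lemma 3 with $D=2d+6$, and use the tasks $f_\pm(P\theta)$. Since $PP^\top=I$, we have $F(\theta)=P^\top\bar F(P\theta)$. Write $P\theta=(x,w)$. For every $|S|\ge\varsigma p$,
$$\|F(\theta)_S\|\ge c_3\delta\|V(x)\|/7 .$$
By (2), the same lower bound holds for $r(\theta)$. This is the required implication.

Let $x^*$ be a zero of $V$, and let $S$ be any mask that fills the layer budgets. The columns of $P$ indexed by $S$ form a matrix with smallest singular value at least $c_3$. So $P\theta=(x^*,0)$ has a solution supported on $S$ with norm at most $2/c_3$, and it is a fixed point. The loss at $\theta^{(0)}=0$ is $1+1/(2\mu)$.

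**Setting (b).** Take $d=k$, $m=p-k$ and $e=\mathbf 1/\sqrt m$. The assumption on $p$ ensures that $m\ge d+6$ and $\sqrt{k/m}\le c_1\mu$. Define a convex, $\mu$-smooth function $\pi$ by
$$\pi(0)=0,\qquad\nabla\pi(x)=\min\{2,\ \mu(\|x\|-3)_+\}\,x/\|x\| .$$
The task is $f(x,w)+\pi(x)$, with weights $\theta=(o+x,w)$ and $o=(4+2/\mu)\mathbf 1$. The loss at $\theta^{(0)}=(o,0)$ is $1+1/(2\mu)$. If $V(x^*)=0$ and $\|x^*\|<2$, then $(o+x^*,0)$ is a fixed point, by Lemma 1(ii).

Suppose that $r=r(\theta)\le c_1\mu$, and let $S$ be the set kept in (1). Let $I$ be the coordinates of the first block outside $S$, and $J$ the coordinates of the second block inside $S$. Then $|I|=|J|$. We first show that both sets are empty.

Suppose that $i\in I$. By (2), $|\theta_i|\le1$, so $\|x\|\ge3+2/\mu$ and $\|\nabla\pi(x)\|=2$. The first block of $F$ is $F_x=\nabla\pi(x)+O(\mu)$. Using (2) again, $\|(\theta-F)_I\|\ge2-O(\mu)$. Pruning preferred $J$ to $I$, so $\|(\theta-F)_J\|\ge2-O(\mu)$, and hence $\|w_J\|\ge1$. Note also that $\|e_J\|\le c_1\mu$ and $\|w_{J^c}\|\le r$. There are two cases.

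- If $\|w\|\ge1/\mu$, then $F_J=\nabla\mathrm{hub}(w)_J+O(\mu)$ has norm at least $1-O(\mu)$.
- If $\|w\|\le1/\mu$, each inner step multiplies $w_J$ by $1-\eta\mu$ and adds a vector of norm at most $2\eta c_1\mu$. Hence $\|F_J\|\ge\frac\mu2\|w_J\|-2c_1\mu>c_1\mu$.

Both cases contradict $\|F_J\|\le r$. So $I=J=\emptyset$ and $r^2=\|F_x(x,w)\|^2+\|w\|^2$. It follows that $\|F_x(x,0)\|\le2r$.

It remains to compute $F_x(x,0)$. Put $a=\|\nabla\pi(x)\|$. Along the trajectory of Lemma 1(ii), $\nabla\pi$ stays within $\mu\delta$ of $\nabla\pi(x)$. By the discrete Gronwall inequality, adding $\pi$ moves this trajectory by $O(a+\mu\delta)$. Summing the gradients gives
$$F_x(x,0)=\delta V(x)+\nabla\pi(x)+O\big(\mu(a+\delta)\big).$$
Wherever $\nabla\pi(x)\ne0$, both $V(x)$ and $\nabla\pi(x)$ are positive multiples of $x$. Consequently
$$2r\ge\delta\big(\|V(x)\|-O(\mu)\big).$$
If $c_1$ is small compared with $c_2$, then $r\le c\lambda^2$ forces $\|V(x)\|<c_2$. Rescaling completes the proof in both settings. ∎

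### A.5 Proof of Theorem 4

**Step 1: a convex task with circulation.** On $\mathbb R^2$, consider a nonzero trajectory of the inner loop for $H\|a\|^2/4$. Each step multiplies $a$ by $\vartheta=1-\eta H/2$.

Add two smooth bumps, centered at the first two points of the trajectory, with disjoint supports that avoid its other points. Give them zero gradient and non-commuting Hessians $E_0,E_1$ at their centers. Scale them so that the resulting function $f^\circ$ has all Hessian eigenvalues in $[H/4,3H/4]$.

The trajectory is unchanged. The Jacobian of the inner loop at its starting point is
$$\vartheta^{T-2}(\vartheta I-\eta E_1)(\vartheta I-\eta E_0),$$
which is not symmetric. So the Reptile direction $F^\circ$ of $f^\circ$ has positive integral around some closed curve. The same is true of a sufficiently fine Riemann sum, and remains true after a small perturbation of the field.

Hence there are $\xi>0$ and points $a_1,\dots,a_n$, with $n\ge3$ and indices taken modulo $n$, such that the field $\tilde F(a)=F^\circ(a)+\xi a$ satisfies
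$$\bar m=\frac1n\sum_im_i>0,\qquad\text{where }m_i=\langle\tilde F(a_i),a_{i+1}-a_i\rangle .$$

**Step 2: turning the circulation into a cycle of masks.** For large $\Lambda_1$, there is a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with
$$\langle v_i,v_j\rangle=\Lambda_1\mathbb 1[i=j]-\langle\tilde F(a_i),\tilde F(a_j)\rangle.$$
The vectors $u_i=(\tilde F(a_i),v_i)$ are then nonzero and pairwise orthogonal.

Choose $y\in\mathbb R^n$ with $y_i-y_{i+1}=m_i-\bar m$, and put
$$N=\bar mI+\Lambda_2\mathbf 1\mathbf 1^\top+y\mathbf 1^\top+\mathbf 1y^\top .$$
This matrix is positive definite once $\Lambda_2\bar m>\|y\|^2$, and $N_{ii}-N_{i,i+1}=m_i$. Define a positive definite $Q_0$ by $\langle v_i,Q_0^{-1}v_j\rangle=N_{ij}$, and put $x_i=(a_i,Q_0^{-1}v_i)$. Then
$$\langle u_i,x_{i+1}-x_i\rangle=m_i+N_{i,i+1}-N_{ii}=0.\tag{8}$$

A quadratic with curvature $\kappa$ has Reptile slope $\varphi(\kappa)=(1-(1-\eta\kappa)^T)/\tau$. This function is continuous and strictly increasing on $[0,H/2]$, with $\varphi(0)=0$. For large $M$ we can therefore choose $\mu'\in(0,H/2]$ and $0\prec\Sigma\preceq(H/2)I$ with
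$$(M-1)\varphi(\mu')=\xi,\qquad\varphi(\Sigma)=Q_0/M .$$
On $(a,b)\in\mathbb R^2\times\mathbb R^n$, take the tasks
$$f_1=f^\circ(a)+\tfrac12b^\top\Sigma b,\qquad f_i=\tfrac{\mu'}2\|a\|^2+\tfrac12b^\top\Sigma b\quad(i\ge2).$$
Their Reptile direction is $F(a,b)=(\tilde F(a),Q_0b)/M$, so $F(x_i)=u_i/M$. Every inner loop is a contraction, so $F$ is Lipschitz and strongly monotone.

Change coordinates by an affine isometry so that the $i$-th weight of a point $x$ is $\langle u_i,x-x_i\rangle/\|u_i\|$, for $i\le n$. These $n$ weights form the first layer, and the remaining two form the second.

We claim that $\inf_{\mathcal K}r>0$. Otherwise there is a sequence with $r\to0$ along which (1) always prunes the same weight $i$. By (2), weight $i$ tends to zero, and so do all coordinates of $F$ other than the $i$-th. At $x_i$ these quantities are exactly zero. By strong monotonicity, the sequence converges to $x_i$.

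However, the $i$-th weight of $x_i-\beta\tau F(x_i)$ is nonzero, while its $(i-1)$-th weight is zero by (8) and orthogonality. So weight $i$ is not the one pruned near $x_i$, a contradiction. Let $\varepsilon_0=\frac12\inf_{\mathcal K}r$.

**Step 3: the third layer.** Let $z\in\mathbb R^{p'}$ denote the third layer, and let $\Lambda$ be large. Add
$$\frac{\mu_z}2\Big\|z-\frac{\Lambda\mathbf 1}{\sqrt{k'}}\Big\|^2,\qquad\mu_z=\min\Big\{\frac H2,\frac1{20\tau}\Big\},$$
to every task. The update on the first two layers is unchanged, so the residual still exceeds $\varepsilon_0$ on all of $\mathcal K$. This proves (a). We call these the *uncoupled* tasks.

For (b), take a family $\mathcal C$ of $k'$-subsets of the third layer with pairwise intersections smaller than $3k'/4$. By Hoeffding's bound for sampling without replacement [24], a random $k'$-subset meets a fixed one in at least $3k'/4$ elements with probability at most
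$$\exp\big(-k'\,\mathrm{KL}(\tfrac34\,\|\,k'/p')\big)\le(k'/p')^{ck'},$$
where $\mathrm{KL}$ is the binary relative entropy. A greedy choice therefore gives $|\mathcal C|\ge(p'/k')^{ck'}$.

Put $z_S=\Lambda\mathbf 1_S/\sqrt{k'}$, and let $P_\perp$ be the orthogonal projection onto $\mathbf 1^\perp$. For distinct $S,S'\in\mathcal C$ we have $\|P_\perp(z_S-z_{S'})\|>\Lambda/\sqrt2$. Hence the regions
$$\mathcal B_S=\{\theta:\|P_\perp(z-z_S)\|\le0.3\Lambda\},\qquad S\in\mathcal C,$$
are pairwise disjoint.

Let $a^*$ be the zero of the strongly monotone field $\tilde F$. Since $v_1\ne0$, we can choose $b^*$ so that the first weight of $(a^*,b^*)$ is zero. Draw $S$ uniformly from $\mathcal C$, and add to every task the term
$$-\Lambda\,\mathrm{sat}\big(\langle\Sigma b^*,b\rangle/\Lambda\big)\ \chi\big(\|P_\perp(z-z_S)\|/\Lambda\big).$$
Here $\mathrm{sat}$ is a smooth compactly supported function equal to the identity on $[-1,1]$. The cutoff $\chi$ is smooth, equals $1$ on $[0,0.06]$, and vanishes on $[0.1,\infty)$.

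The Hessian of the added term is at most $C/\Lambda$, with $C$ independent of $p'$ and $k'$. For large $\Lambda$, all tasks therefore remain $H$-smooth and $\mu_0$-strongly convex, with $\mu_0>0$ independent of $p'$ and $k'$.

*A fixed point exists.* The uncoupled inner loop multiplies $P_\perp z$ by factors in $[0.95,1]$. Starting from $(a^*,b^*,z_S)$, the cutoff therefore equals $1$ near the whole trajectory, and the gradient in $b$ vanishes. So the Reptile direction is zero on the first two layers. In the third layer, the weights in $S$ do not move. The others regrow to at most $1/20$ of that size and are pruned. Thus $(a^*,b^*,z_S)$ is a fixed point in $\mathcal K$.

*It is hard to find.* From a point outside $\mathcal B_S$, the uncoupled inner loop never meets the support of the cutoff. The residual there is the uncoupled one, which exceeds $\varepsilon_0$. Queries outside $\mathcal B_S$ also receive the uncoupled answers.

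Run the algorithm on the uncoupled tasks. Its $Q$ queries and its output meet at most $Q+1$ of the regions, and they are independent of $S$. Unless one of them lies in $\mathcal B_S$, the true run is the same and its output is not $\varepsilon_0$-stationary. The success probability is therefore at most $(Q+1)/|\mathcal C|$. ∎
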